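# On the Low-Temperature Mixing Time of Gibbs Sampling for Integer Least-Square Problems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the theorem of Xu, Dimakis and Hassibi on Gibbs sampling for integer least-square (LS) problems. For a problem with distinct objective values, the theorem says that the relaxation time stays bounded as the temperature $\alpha$ tends to zero exactly when there is no local minimum, and that a local minimum makes the mixing time exponentially large in $1/\alpha^2$. The proof reads the limiting spectral gap off the diagonal of a triangular matrix and uses no conductance inequality. It also shows that, in dimension $N$ and without local minima, the relaxation time converges to exactly $N$. We add a short derivation of their formula for the probability that a $2\times2$ Gaussian problem has a local minimum.

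## I. Introduction

Maximum likelihood detection in a multiple-antenna system is an integer LS problem. The sphere decoder solves it exactly, but at a fixed signal-to-noise ratio (SNR) its expected cost is exponential in the dimension [1]. The Gibbs sampler is a randomized alternative that changes one symbol at a time [2]. Lowering its temperature concentrates the stationary distribution on the optimal solution, but may lengthen the time needed to approach that distribution.

Xu, Dimakis and Hassibi [3, Theorem V.4] showed that local minima decide whether this slowdown occurs; see also the journal paper [4]. The proof in [3] estimates the bottleneck ratio of every set of states that omits the optimum. It then applies both sides of the Cheeger inequality of Jerrum and Sinclair [5] and Lawler and Sokal [6], and a further theorem that bounds the mixing time by the spectral gap [7]. For general annealing chains, Holley and Stroock [8] and Chiang and Chow [9] determined the exponential order of the gap, using path estimates and Ventcel's graph method respectively. Those results are finer when local minima are present, and their proofs are longer.

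In this paper, we let the temperature go to zero in the transition matrix itself. Once the states are sorted by objective value, the limit is triangular, and its diagonal gives both directions of the equivalence at once. The bound on the mixing time comes directly from the probability of staying at a local minimum. None of the results above is used. The conclusion is also sharper: without local minima, the argument of [3] bounds the limiting relaxation time by $2N^2$, whereas we find that it equals $N$.

The ideas have precedents in other settings. The closest is Mélin's observation [10, Sec. 6.3] that the zero-temperature Glauber matrix of the Sherrington–Kirkpatrick model has integer eigenvalues, with the zero eigenvalues corresponding to metastable states. Sorting states to obtain a triangular matrix is used for a trap model in [11, Sec. 5.1], and is standard for elitist evolutionary algorithms [12]. The estimate in Section V is the one-point case of the usual escape argument [7, Ch. 7]. Our contribution is to turn these observations into a complete elementary proof of the theorem of [3].

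Sections II and III describe the problem and the sampler, and state the theorem. Sections IV and V prove its two assertions. Section VI computes the probability of a local minimum in dimension two, and Section VII concludes.

## II. System Model

A vector $\mathbf{x}\in\{-1,+1\}^N$ is observed through

$$\mathbf{y}=\mathbf{H}\mathbf{x}+\mathbf{v},$$

where $\mathbf{v}$ is noise and the SNR is absorbed into the real $N\times N$ matrix $\mathbf{H}$. The integer LS problem is to minimize

$$f(\mathbf{x})=\|\mathbf{y}-\mathbf{H}\mathbf{x}\|^2$$

over the $2^N$ states in $\{-1,+1\}^N$. Except in Section VI, $\mathbf{H}$ and $\mathbf{y}$ are arbitrary and fixed. We write $\mathbf{x}^*$ for a global minimizer, and call two states *neighbors* if they differ in exactly one position.

**Definition II.1.** A *local minimum* is a state that does not minimize $f$ globally, and whose neighbors all have strictly larger values of $f$.

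## III. Gibbs Sampling and Mixing Time

Let $\alpha>0$ be the temperature, put $\beta=1/(2\alpha^2)$, and let $\pi$ be the probability distribution proportional to $e^{-\beta f}$. In each step, the Gibbs sampler picks a position uniformly at random and redraws its symbol from $\pi$, conditioned on the other symbols. It therefore moves from $\mathbf{x}$ to a neighbor $\mathbf{x}'$ with probability

$$P(\mathbf{x},\mathbf{x}')=\frac1N\cdot\frac{\pi(\mathbf{x}')}{\pi(\mathbf{x})+\pi(\mathbf{x}')}=\frac1N\cdot\frac{1}{1+e^{\beta(f(\mathbf{x}')-f(\mathbf{x}))}},\tag{1}$$

and stays at $\mathbf{x}$ with the remaining probability.

By (1), $\pi(\mathbf{x})P(\mathbf{x},\mathbf{x}')$ is symmetric in the two states. So $\pi$ is stationary, and the irreducible stochastic matrix $P$ has real eigenvalues

$$1=\lambda_1>\lambda_2\ge\dots\ge\lambda_{2^N}\ge-1 .$$

The *spectral gap* is $\gamma=1-\lambda_2$, and the *relaxation time* is $1/\gamma$. For $0<\epsilon<1$, the *mixing time* is

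$$t_{mix}(\epsilon)=\min\Big\{t:\ \max_{\mathbf{x}}\|P^t(\mathbf{x},\cdot)-\pi\|_{TV}\le\epsilon\Big\},$$

where $\|\mu-\nu\|_{TV}=\max_S|\mu(S)-\nu(S)|$, the maximum being over all sets of states.

The following theorem is proved in the next two sections.

**Theorem III.1** (Xu, Dimakis and Hassibi [3, Theorem V.4]). *Suppose that the values of $f$ are distinct. The relaxation time is bounded as $\alpha\to0$ if and only if there is no local minimum. If there is a local minimum, then $t_{mix}(\epsilon)=e^{\Omega(1/(2\alpha^2))}$ as $\alpha\to0$, for each fixed $\epsilon$.*

## IV. Relaxation Time with and without Local Minima

In this section, we prove the first assertion by computing the limit of the gap. Let $d(\mathbf{x})$ be the number of neighbors of $\mathbf{x}$ with a smaller value of $f$.

**Theorem IV.1.** *If the values of $f$ are distinct, then*

$$\lim_{\alpha\to0}\gamma=\frac1N\min_{\mathbf{x}\ne\mathbf{x}^*}d(\mathbf{x}).\tag{2}$$

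*Consequently, the relaxation time tends to $\infty$ if there is a local minimum, and to $N$ if there is none.*

*Proof.* List the states in increasing order of $f$. As $\alpha\to0$, the probability (1) tends to $1/N$ if $f(\mathbf{x}')<f(\mathbf{x})$, and to $0$ otherwise. Hence $P$ tends to a lower triangular matrix with diagonal entries $1-d(\mathbf{x})/N$, and for every $z$,

$$\prod_{i}(z-\lambda_i)=\det(zI-P)\ \longrightarrow\ \prod_{\mathbf{x}}\Big(z-1+\frac{d(\mathbf{x})}{N}\Big).$$

The vector $(\lambda_1,\dots,\lambda_{2^N})$ is bounded, and by this display its only possible limit point is the list of the numbers $1-d(\mathbf{x})/N$ in decreasing order. So it converges to that list. Since $d(\mathbf{x}^*)=0$ supplies the first entry, the second entry gives (2).

The local minima are exactly the states $\mathbf{x}\neq\mathbf{x}^*$ with $d(\mathbf{x})=0$. If one exists, the minimum in (2) is $0$. Otherwise the minimum is at least $1$, and it equals $1$ because the second-best state has only one state below it. ∎

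For comparison, the experiment in [3, Sec. VIII] has $N=5$, so the two possible limits in (2) are $0.2$ and $0$. At the positive temperature used there, the six instances without local minima have gaps between $0.1244$ and $0.1989$. The other four have gaps of at most $0.0037$.

## V. Mixing Time with Local Minima

In this section, we prove the second assertion. The argument needs neither eigenvalues nor distinct values of $f$.

**Theorem V.1.** *Let $\tilde{\mathbf{x}}$ be a local minimum, and let $\Delta>0$ be the smallest value of $f(\mathbf{x}')-f(\tilde{\mathbf{x}})$ over its neighbors $\mathbf{x}'$. For every fixed $0<\epsilon<1$, as $\alpha\to0$,*

$$t_{mix}(\epsilon)\ \ge\ (1-\epsilon-o(1))\,e^{\Delta/(2\alpha^2)} .$$

*Proof.* By (1), a step from $\tilde{\mathbf{x}}$ leaves it with probability at most $e^{-\beta\Delta}$. So the chain started there leaves within $t$ steps with probability at most $te^{-\beta\Delta}$. For $t=t_{mix}(\epsilon)$, this gives

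$$1-te^{-\beta\Delta}\ \le\ P^t(\tilde{\mathbf{x}},\tilde{\mathbf{x}})\ \le\ \pi(\tilde{\mathbf{x}})+\epsilon .$$

Thus $t\ge(1-\epsilon-\pi(\tilde{\mathbf{x}}))\,e^{\beta\Delta}$. Finally, $\pi(\tilde{\mathbf{x}})\le e^{-\beta(f(\tilde{\mathbf{x}})-f(\mathbf{x}^*))}\to0$, because $\tilde{\mathbf{x}}$ is not a global minimizer. ∎

Theorems IV.1 and V.1 together prove Theorem III.1. The exponent $\Delta/(2\alpha^2)$ is the same as the one obtained in [3].

## VI. The Presence of Local Minima

The other result highlighted in [3] is an exact probability in dimension two. It is independent of Theorem III.1, and its proof can also be shortened. We use the same polar coordinates as [3], but condition on the angle first, which leaves only the integral of $1/(5+u^2)$. In this section, $\pi$ denotes the usual constant.

**Theorem VI.1** ([3, Theorem VI.5]). *Let $\mathbf{H}$ be a $2\times2$ matrix with independent $\mathcal N(0,1)$ entries, and let $\mathbf{v}=0$. A local minimum exists with probability*

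$$\frac13-\frac1{\sqrt5}+\frac{2\arctan\sqrt{5/3}}{\sqrt5\,\pi}.$$

*Proof.* Changing the sign of a column preserves the law of $\mathbf{H}$, so we may assume that $(-1,-1)$ is transmitted. Let the columns $\mathbf{h}_1,\mathbf{h}_2$ have lengths $r_1,r_2$, and let $\phi\in[0,\pi]$ be the angle between $\mathbf{h}_1$ and $-\mathbf{h}_2$. These three variables are independent, $\phi$ is uniform, and $r_1^2/2$ and $r_2^2/2$ are exponential with mean one. Put $c=2\cos\phi$.

The objective is $0$ at $(-1,-1)$, and its values at the two neighbors of that state are $4r_1^2$ and $4r_2^2$. Only $(1,1)$ can be a local minimum, and

$$f(1,1)=4(r_1^2+r_2^2-c\,r_1r_2),$$

which is almost surely positive. So, almost surely, a local minimum exists exactly when

$$r_2<c\,r_1\quad\text{and}\quad r_1<c\,r_2 .$$

This requires $c>1$, that is, $\phi<\pi/3$. Given such a $\phi$, the two inequalities cannot both fail, and each fails with probability $\int_0^\infty e^{-s}e^{-c^2s}\,ds=1/(1+c^2)$. Substituting $u=\tan\phi$, the required probability is

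$$\frac1\pi\int_0^{\pi/3}\Big(1-\frac{2}{1+4\cos^2\phi}\Big)d\phi=\frac13-\frac2\pi\int_0^{\sqrt3}\frac{du}{5+u^2}=\frac13-\frac{2\arctan\sqrt{3/5}}{\sqrt5\,\pi}.$$

The identity $\arctan\sqrt{3/5}=\pi/2-\arctan\sqrt{5/3}$ gives the stated form. ∎

## VII. Conclusion

The theorem of Xu, Dimakis and Hassibi follows from two elementary facts: the zero-temperature transition matrix is triangular, and the sampler rarely leaves a local minimum. Neither fact uses the quadratic form of $f$, so the proof applies to any function on $\{-1,+1\}^N$ with distinct values. As in [3], the limit is taken for a fixed problem instance. We make no claim about mixing at a fixed temperature as $N$ grows.
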